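\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[left=1in,right=1in,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{\bf A Short Convergence Proof for the Inexact\\ Proximal Gradient Method for Weakly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. This paper gives a short, self-contained proof of the theorem of Khanh, Mordukhovich, Phat, and Tran on the global convergence and convergence rates of their inexact proximal gradient method under the Kurdyka-\L ojasiewicz (KL) property. Two lower bounds on the subproblem show that every accepted step decreases the forward-backward envelope and controls its gradient. Convergence then follows from the monotonicity of one scalar sequence, and the rates from a tangent line inequality. The proof uses no approximate subdifferentials, no auxiliary algorithm, no prior subsequential convergence theorem, and no induction to keep the iterates near their accumulation point. It also removes two restrictions on the parameters of the method.\\[1ex]
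{\bf Key words}: inexact proximal gradient method, weak convexity, forward-backward envelope, KL property, convergence rates\\[1ex]
{\bf Mathematics Subject Classification (2020)} 90C26, 90C30, 65K05}

\section{Introduction}\label{sec:intro}

We study the composite optimization problem
\begin{align}\label{problem}
{\rm minimize}\quad \varphi(x):=f(x)+g(x)\quad\text{over }\;x\in\R^n,
\end{align}
in which $f$ is smooth and possibly nonconvex, while $g:\R^n\to(-\infty,\infty]$ is {\em weakly convex}. A proximal gradient step for \eqref{problem} minimizes a strongly convex model of $\varphi$. When this is done only up to an error in the model value, the new point need not carry a small subgradient of $\varphi$. The standard convergence theory under the KL property \cite{ama05,ab09,abs13} then does not apply directly to $\varphi$. The following works are the closest to ours.

$\bullet$ Bonettini, Prato, and Rebegoldi \cite{bpr20} prove convergence of inexact forward-backward iterates for analytic $f$ and convex subanalytic $g$. They use a smooth surrogate built from the {\em forward-backward envelope} (FBE). This envelope is due to Patrinos and Bemporad \cite{pb13}, and it serves as a merit function for methods with exact proximal steps in \cite{stp17,tsp18}.

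$\bullet$ Khanh, Mordukhovich, Phat, and Tran \cite{kmpt} design an {\em inexact proximal gradient method} (IPGM) with adaptive errors for weakly convex $g$. Their main result, \cite[Theorem~3.22]{kmpt}, gives finite length, convergence to a stationary point, and convergence rates when a surrogate has the KL property at one accumulation point.\footnote{All statement numbers and comparisons refer to the 2023 arXiv version of \cite{kmpt}.} Its proof relies on a calculus of weak $\varepsilon$-subdifferentials and on a general scheme for finding zeros of continuous mappings.

$\bullet$ Two recent papers develop related abstract frameworks. Ahookhosh et al.\ \cite{agkr25} treat smooth functions, including envelopes, under a KL inequality of power type, taking a descent inequality as their hypothesis. Xu, Li, and Pong \cite[Theorem~3.1]{xlp26} treat bounded sequences controlled by approximate subgradients of a weakly convex KL function.

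Our goal is a {\em direct proof} of \cite[Theorem~3.22]{kmpt} at full strength, with no appeal to an abstract convergence theorem. It rests on two observations.

$\bullet$ A step of IPGM is accepted only if it is long compared with the current tolerance. The subproblem error is then at most half of the quadratic margin by which the model exceeds the FBE at the new point. Hence {\em the FBE itself decreases}, and one function provides both the descent estimate and the gradient estimate.

$\bullet$ The distance to the accumulation point, {\em truncated} at the radius of the KL neighborhood, becomes nonincreasing when a multiple of the desingularized value gap is added to it. This replaces the usual induction that confines the iterates to that neighborhood.

Section~\ref{sec:prelim} recalls the KL property and proves the elementary facts about the FBE that we need. Section~\ref{sec:main} presents the algorithm, the theorem with its proof, and a comparison with earlier arguments. Section~\ref{sec:concl} contains concluding comments.

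\section{Definitions and Preliminaries}\label{sec:prelim}

Throughout, $g$ is proper, lower semicontinuous (l.s.c.), and {\em $\varrho$-weakly convex} with $\varrho\ge0$, which means that $g+\frac{\varrho}{2}\norm{\cdot}^2$ is convex. The function $f:\R^n\to\R$ is $\mathcal C^1$-smooth and satisfies, for some $L>0$, the {\em descent condition}
\begin{align}\label{descent}
f(y)\le f(x)+\ip{\nabla f(x),y-x}+\frac L2\norm{y-x}^2\quad\text{for all }\;x,y\in\R^n.
\end{align}
If $f$ is $\mathcal C^2$-smooth with an $L$-Lipschitz gradient, then \eqref{descent} holds and $\norm{\nabla^2f(x)}\le L$ for all $x$; see \cite[Lemma~5.7 and Theorem~5.12]{beck}. We fix $\lambda\in(0,(L+\varrho)^{-1})$ and put
\begin{align*}
\kappa:=\lambda^{-1}-L-\varrho>0.
\end{align*}
A point $x\in\dom\varphi$ is {\em stationary} if zero belongs to the limiting subdifferential $\partial\varphi(x)$. For this it suffices that zero be a regular subgradient, i.e., that $\varphi(y)\ge\varphi(x)+o(\norm{y-x})$ as $y\to x$.

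We need the KL property of \cite{abrs10} only for smooth functions, where it takes the following form.

\begin{Definition}[KL property]\label{def:KL}
A $\mathcal C^1$-smooth function $F:\R^m\to\R$ has the {\em KL property} at $\bar w$ if there are $\delta,\eta>0$ and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\begin{align*}
\psi'\big(F(w)-F(\bar w)\big)\norm{\nabla F(w)}\ge1\quad\text{whenever }\;\norm{w-\bar w}<\delta\;\text{ and }\;0<F(w)-F(\bar w)<\eta.
\end{align*}
\end{Definition}

The {\em model} of $\varphi$ at $x$, its minimizer, and the FBE are, respectively,
\begin{gather*}
Q_x(y):=f(x)+\ip{\nabla f(x),y-x}+\frac1{2\lambda}\norm{y-x}^2+g(y),\\
T_\lambda(x):=\mathop{\rm argmin}_{y\in\R^n}Q_x(y),\qquad \varphi_\lambda(x):=\min_{y\in\R^n}Q_x(y).
\end{gather*}
Recall that a proper l.s.c.\ function that is strongly convex with modulus $\kappa$ has a unique minimizer $y^*$, and that its value at any $y$ exceeds the minimum by at least $\frac\kappa2\norm{y-y^*}^2$; see \cite[Theorem~5.25]{beck}. This applies to $Q_x$, which is strongly convex with modulus $\lambda^{-1}-\varrho\ge\kappa$. Thus $T_\lambda$ and $\varphi_\lambda$ are well defined, and we get the first of two {\em lower bounds on the model}, valid for all $x,y\in\R^n$:
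\begin{align}
Q_x(y)&\ge\varphi_\lambda(x)+\frac\kappa2\norm{y-T_\lambda(x)}^2,\label{A}\\
Q_x(y)&\ge\varphi(y)+\frac\kappa2\norm{y-x}^2\ge\varphi_\lambda(y)+\frac\kappa2\norm{y-x}^2.\label{B}
\end{align}
The second follows from \eqref{descent}, $\lambda^{-1}-L\ge\kappa$, and $\varphi(y)=Q_y(y)\ge\varphi_\lambda(y)$.

The next properties are well known; cf.\ \cite{kmpt,pb13,stp17}. We prove them for completeness.

\begin{Proposition}\label{prop:fbe}
The mapping $T_\lambda$ is continuous, and its fixed points are stationary for $\varphi$. If $f$ is $\mathcal C^2$-smooth, then $\varphi_\lambda$ is $\mathcal C^1$-smooth with
\begin{align}\label{grad}
\nabla\varphi_\lambda(x)=\big(\lambda^{-1}I-\nabla^2f(x)\big)\big(x-T_\lambda(x)\big).
\end{align}
\end{Proposition}

\begin{proof}
If $T_\lambda(x)=x$, then $x\in\dom\varphi$ and $\varphi(y)=Q_x(y)+o(\norm{y-x})\ge\varphi(x)+o(\norm{y-x})$, so $x$ is stationary.

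Now take any $x,w\in\R^n$ and put $u:=\frac1{2\lambda}\norm{\cdot}^2-f$. On $\dom g$, the difference $Q_w-Q_x$ equals the affine function
\begin{align*}
D(y):=\big[u(x)-u(w)-\ip{\nabla u(w),x-w}\big]+\ip{\nabla u(w)-\nabla u(x),x-y}.
\end{align*}
By \eqref{A} and the definition of $\varphi_\lambda(w)$,
\begin{align*}
D(T_\lambda(w))+\frac\kappa2\norm{T_\lambda(w)-T_\lambda(x)}^2\le\varphi_\lambda(w)-\varphi_\lambda(x)\le D(T_\lambda(x)).
\end{align*}
Comparing the two ends gives $\frac\kappa2\norm{T_\lambda(w)-T_\lambda(x)}\le\norm{\nabla u(w)-\nabla u(x)}$, so $T_\lambda$ is continuous. If $f$ is $\mathcal C^2$-smooth, then both $D(T_\lambda(w))$ and $D(T_\lambda(x))$ equal $\ip{\nabla^2u(x)(w-x),x-T_\lambda(x)}+o(\norm{w-x})$ as $w\to x$. This yields \eqref{grad}, whose right-hand side is continuous.
\end{proof}

\section{Convergence of the Inexact Proximal Gradient Method}\label{sec:main}

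This section has three parts. The first describes the method, and the second proves the main theorem. The third, which the main proof does not use, treats two companion results of \cite{kmpt}.

\subsection{The Algorithm and Its Non-Null Iterations}

The following is \cite[Algorithm~3]{kmpt}. The subproblem there has the objective $g(y)+\frac1{2\lambda}\norm{y-x^k+\lambda\nabla f(x^k)}^2$, which differs from $Q_{x^k}(y)$ by a constant, so the two stopping tests coincide.

\begin{Algorithm}[IPGM]\label{alg}\leavevmode

\noindent{\bf Step 0} (initialization). Take $x^1\in\R^n$, radii $\varepsilon_1,r_1>0$, factors $\mu,\theta\in(0,1)$, and tolerances $\rho_k\ge0$. Let $k:=1$.

\noindent{\bf Step 1} (inexact subproblem). Compute $p^k$ with
\begin{align}\label{sub}
Q_{x^k}(p^k)\le\varphi_\lambda(x^k)+\min\Big\{\frac{\lambda(1-\lambda\varrho)}2\varepsilon_k^2,\;\rho_k\Big\}.
\end{align}
{\bf Step 2} (update). Put
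\begin{align*}
(x^{k+1},r_{k+1},\varepsilon_{k+1}):=\begin{cases}(x^k,\mu r_k,\theta\varepsilon_k)&\text{if }\;\norm{p^k-x^k}\le\lambda(r_k+\varepsilon_k),\\ (p^k,r_k,\varepsilon_k)&\text{otherwise},\end{cases}
\end{align*}
and return to Step~1 with $k+1$ in place of $k$.
\end{Algorithm}

Iterations falling under the first case of Step~2 are called {\em null}. When there are infinitely many non-null iterations $j_1<j_2<\cdots$, we write
\begin{align*}
z^k:=x^{j_k}\quad\text{and}\quad s_k:=\norm{z^{k+1}-z^k}.
\end{align*}
The sequence $\{x^k\}$ is then $\{z^k\}$ with each term repeated finitely many times. Hence the two have the same accumulation points and the same length, and one converges if and only if the other does. By Step~2,
\begin{align}\label{long}
z^{k+1}=p^{j_k}\quad\text{and}\quad s_k>\lambda\varepsilon_{j_k}>0.
\end{align}

\subsection{Global Convergence and Convergence Rates}

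The only condition we impose on the tolerances is
\begin{align}\label{tol}
\rho_k\le\frac\kappa4(\lambda\varepsilon_k)^2\quad\text{for all }\;k\in\N.
\end{align}
In \cite[Theorem~3.22]{kmpt} one has $\rho_k=C\varepsilon_k^2$ with $C=\min\{C_1^2/(4C_2^2),\,C_1/4\}$, where $C_2>0$ is an explicit constant and $C_1=\lambda(1-\lambda(L+\varrho))=\lambda^2\kappa$. So \eqref{tol} holds there. That theorem is the special case of the next one with these tolerances, with $\mathscr C=\min\{\lambda(1-\lambda\varrho)/2,\,C\}$, and with the extra assumptions $\varepsilon_1\le r_1$ and $\theta\le\mu$. As in \cite{kmpt}, linear convergence means that $\norm{z^k-\bar x}$ is bounded by a geometric sequence tending to zero.

\begin{Theorem}\label{main}
Let $f$ be $\mathcal C^2$-smooth with an $L$-Lipschitz gradient. Suppose that Algorithm~{\rm\ref{alg}}, run under \eqref{tol}, makes infinitely many non-null iterations and that $\bar x$ is an accumulation point of $\{x^k\}$. Suppose also that, for some $\mathscr C\ge0$, the function
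\begin{align*}
\mathcal F_\lambda(x,\varepsilon):=\varphi_\lambda(x)+\mathscr C\varepsilon^2
\end{align*}
has the KL property at $(\bar x,0)$. Then:

{\bf(i)} The point $\bar x$ is stationary for $\varphi$, $x^k\to\bar x$, and $\sum_{k=1}^\infty\norm{x^{k+1}-x^k}<\infty$.

{\bf(ii)} If the KL property holds with $\psi(t)=Mt^{1-q}$, where $M>0$ and $q\in(0,1)$, then $\{z^k\}$ converges to $\bar x$ linearly when $q\le1/2$, and $\norm{z^k-\bar x}=O\big(k^{-\frac{1-q}{2q-1}}\big)$ when $q>1/2$.
\end{Theorem}

\begin{proof}
{\em Descent of the envelope.} Put $\Delta_k:=\varphi_\lambda(z^k)-\varphi_\lambda(\bar x)$. By \eqref{sub}--\eqref{tol},
\begin{align*}
Q_{z^k}(z^{k+1})\le\varphi_\lambda(z^k)+\frac\kappa4s_k^2.
\end{align*}
Compare this with the two lower bounds at $(x,y)=(z^k,z^{k+1})$. Bound \eqref{B} gives the first estimate below, while \eqref{A} gives $\norm{z^{k+1}-T_\lambda(z^k)}\le s_k$ and hence the second:
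\begin{align}\label{two}
\Delta_k-\Delta_{k+1}\ge\frac\kappa4s_k^2,\qquad\norm{z^k-T_\lambda(z^k)}\le2s_k.
\end{align}
Thus $\{\Delta_k\}$ is strictly decreasing. A subsequence of it tends to zero by the continuity of $\varphi_\lambda$, so $0<\Delta_k\downarrow0$. Now \eqref{two} yields $s_k\to0$ and then $T_\lambda(\bar x)=\bar x$, since $T_\lambda$ is continuous. Therefore $\bar x$ is stationary.

\smallskip
{\em Convergence.} Take $\delta,\eta,\psi$ from the KL property, consider only $k$ so large that $\Delta_k<\eta$, and put
\begin{align*}
\ell_k:=\frac{16}{\kappa\lambda}\psi(\Delta_k)\downarrow0.
\end{align*}
By \eqref{grad}, \eqref{two}, and $L<\lambda^{-1}$, we have $\norm{\nabla\mathcal F_\lambda(z^k,0)}=\norm{\nabla\varphi_\lambda(z^k)}\le4s_k/\lambda$. Consequently,
\begin{align}\label{key}
\frac{\lambda}{4\psi'(\Delta_k)}\le s_k\le\ell_k-\ell_{k+1}\quad\text{whenever }\;\norm{z^k-\bar x}<\delta.
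\end{align}
Indeed, the left inequality is given by the KL inequality at the point $(z^k,0)$. Together with the concavity of $\psi$ and \eqref{two}, it yields $\psi(\Delta_k)-\psi(\Delta_{k+1})\ge\psi'(\Delta_k)\frac\kappa4s_k^2\ge\frac{\kappa\lambda}{16}s_k$, which is the right one.

It follows that the sequence
\begin{align*}
V_k:=\min\big\{\norm{z^k-\bar x},\,\delta\big\}+\ell_k
\end{align*}
is nonincreasing. If $\norm{z^k-\bar x}<\delta$, then $V_{k+1}\le\norm{z^k-\bar x}+s_k+\ell_{k+1}\le V_k$ by \eqref{key}; otherwise $V_{k+1}\le\delta+\ell_k=V_k$. Since $\bar x$ is an accumulation point, a subsequence of $\{V_k\}$ tends to zero. Hence $V_k\to0$, and so $z^k\to\bar x$. Thus \eqref{key} applies to all large $k$, and summing it gives, for such $k$,
\begin{align}\label{tail}
\norm{z^k-\bar x}\le\sum_{i=k}^\infty s_i\le\ell_k.
\end{align}
This proves (i).

\smallskip
{\em Rates.} Let $\psi(t)=Mt^{1-q}$ and $\alpha:=q/(1-q)$. Then $1/\psi'$ is a constant multiple of $\psi^\alpha$, so \eqref{key} provides $a>0$ with
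\begin{align*}
\ell_k-\ell_{k+1}\ge a\ell_k^\alpha\quad\text{for all large }\;k.
\end{align*}
If $q\le1/2$, then $\alpha\le1$. Since eventually $\ell_k\le1$, we get $0<\ell_{k+1}\le(1-a)\ell_k$ for large $k$. If $q>1/2$, then $\alpha>1$, and the tangent line inequality for the convex function $t^{1-\alpha}$ gives
\begin{align*}
\ell_{k+1}^{1-\alpha}-\ell_k^{1-\alpha}\ge(\alpha-1)\ell_k^{-\alpha}(\ell_k-\ell_{k+1})\ge(\alpha-1)a.
\end{align*}
Summing, we obtain $\ell_k=O(k^{-1/(\alpha-1)})$, where $\frac1{\alpha-1}=\frac{1-q}{2q-1}$. In both cases (ii) follows from \eqref{tail}.
\end{proof}

\begin{Remark}[comparison with earlier arguments]\label{compare}
We indicate what is inherited and what has changed in each part of the proof.

{\bf(i)} {\em Descent.} For the exact step $y=T_\lambda(x)$, bound \eqref{B} is the basic envelope inequality of \cite{pb13,stp17,tsp18}. For inexact steps, the computation behind it and the estimate in \eqref{long} both occur in the proof of \cite[Proposition~3.20]{kmpt}, but the quadratic term of \eqref{B} is discarded there. Descent is instead proved for $\varphi$ through weak $\varepsilon$-subgradients, their sum rule, and auxiliary directions and stepsizes \cite[Propositions~2.12 and 3.14--3.16]{kmpt}. Stationarity is then imported from \cite[Theorems~3.5 and 3.17]{kmpt}. Keeping the quadratic term makes all these results unnecessary.

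{\bf(ii)} {\em The KL inequality.} In \cite{kmpt}, this inequality is applied at $(z^k,\varepsilon_{j_k})$. That requires proving $\varepsilon_k\to0$ first and interlacing the values of $\mathcal F_\lambda$ with those of $\varphi$, which leads to a recursion in two consecutive step lengths. We apply it at $(z^k,0)$, so the radii play no role after \eqref{two}. The passage from descent to a telescoping length bound is \L ojasiewicz's classical argument in its discrete form \cite{ama05}.

{\bf(iii)} {\em Localization.} The customary way to use a KL inequality at a single point is to choose an index satisfying several smallness conditions and to show that all later iterates stay in the neighborhood; see \cite{ama05,abs13,kmpt}. This work would remain inside an abstract descent theorem of that kind if we quoted one after \eqref{two}. The monotonicity of $V_k$ removes it. We know of no earlier use of this truncation for that purpose.

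{\bf(iv)} {\em Rates.} Following the approach of \cite{ab09}, the proof in \cite{kmpt} reaches a recursion of the form $\ell_k-\ell_{k+1}\ge a\ell_{k+1}^\alpha$ for the tail lengths. It is solved by a separate lemma with a case distinction \cite[Lemma~3.21]{kmpt}. Our recursion has $\ell_k^\alpha$ on the right, because \eqref{two} controls the gradient at the point where the step starts. Recursions of this easier type, and their solution, are classical; see \cite{polyak} and, in the KL setting, \cite{agkr25,fgp15}.
\end{Remark}

\subsection{Two Companion Results}

Bounds \eqref{A} and \eqref{B} also give the subsequential result \cite[Theorem~3.17(i),(ii)]{kmpt} without approximate subdifferentials. The remaining assertions of that theorem are general properties of sequences with $\norm{x^{k+1}-x^k}\to0$. Here $f$ is only $\mathcal C^1$-smooth and satisfies \eqref{descent}.

\begin{Proposition}\label{prop:stat}
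Run Algorithm~{\rm\ref{alg}} with tolerances that are summable or satisfy \eqref{tol}, and suppose that $\inf_k\varphi(x^k)>-\infty$. Then $\varepsilon_k,r_k\downarrow0$, $\norm{x^{k+1}-x^k}\to0$, and all accumulation points of $\{x^k\}$ are stationary for $\varphi$.
\end{Proposition}

\begin{proof}
At a non-null iteration $k$, \eqref{B} and \eqref{sub} give
\begin{align*}
\varphi(x^{k+1})+\frac\kappa2\norm{x^{k+1}-x^k}^2\le\varphi_\lambda(x^k)+\rho_k\le\varphi(x^k)+\rho_k,
\end{align*}
and under \eqref{tol} we also have $\rho_k\le\frac\kappa4\norm{x^{k+1}-x^k}^2$. In particular, $\varphi(x^k)$ is finite after the first non-null iteration, if there is one. Summing over the later non-null iterations yields $\sum_k\norm{x^{k+1}-x^k}^2<\infty$ for either choice of tolerances.

If there were only finitely many null iterations, then eventually $\varepsilon_k$ would be constant and all steps would be longer than $\lambda\varepsilon_k$, a contradiction. Hence $\varepsilon_k,r_k\downarrow0$, and $\rho_k\to0$ in both cases. Step~2 now shows that $\norm{p^k-x^k}\to0$, while $\frac\kappa2\norm{p^k-T_\lambda(x^k)}^2\le\rho_k$ by \eqref{A} and \eqref{sub}. Thus $x^k-T_\lambda(x^k)\to0$, and Proposition~\ref{prop:fbe} finishes the proof.
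\end{proof}

\begin{Remark}[inexact proximal point method]
From \eqref{two} on, the proof of Theorem~\ref{main} works with any positive constants in place of $\kappa/4$ and $2$. It therefore also covers \cite[Theorem~3.12]{kmpt}, where $f\equiv0$, $L>0$ is arbitrarily small, and the KL property is imposed on the Moreau envelope $\varphi_\lambda$ (take $\mathscr C=0$). A non-null step of that method is $x^{k+1}=x^k+t_kd^k$ with $t_k\in[\tau_1,\tau_2]\subset(0,2\lambda)$ and
\begin{align*}
d^k=-\big(1-\varepsilon_k/\norm{g^k}\big)g^k,\qquad\norm{g^k-\nabla\varphi_\lambda(x^k)}\le\varepsilon_k,\qquad\norm{g^k}>2\varepsilon_k.
\end{align*}
Hence $\ip{\nabla\varphi_\lambda(x^k),d^k}\le-\norm{d^k}^2$ and $\norm{\nabla\varphi_\lambda(x^k)}\le3\norm{d^k}$. For $f\equiv0$, formula \eqref{grad} also gives
\begin{align*}
\varphi_\lambda(y)\le Q_y(T_\lambda(x))=\varphi_\lambda(x)+\ip{\nabla\varphi_\lambda(x),y-x}+\frac1{2\lambda}\norm{y-x}^2.
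\end{align*}
So \eqref{two} holds with the constants $\tau_2^{-1}-(2\lambda)^{-1}$ and $3\lambda/\tau_1$.
\end{Remark}

\section{Conclusions and Further Questions}\label{sec:concl}

The accepted steps of IPGM form a descent sequence for the forward-backward envelope. Once this is seen, global convergence, finite length, and both rates follow from the double inequality \eqref{key}. The proof of Theorem~\ref{main} does not use the rule for updating the radii. It only uses that, at each accepted step, the subproblem error is at most $\kappa/4$ times the squared step length. It would be of interest to find an equally short argument for variable proximal parameters or variable metrics, where the envelope changes from one iteration to the next.

\end{document}
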